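\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\expit}{expit}

\title{The Computational Price of Double Robustness\\ in Counterfactual Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether doubly robust counterfactual classification is possible in polynomial time. Minimizing a doubly robust risk estimate gives an error governed by the product of two nuisance errors, but it can turn a convex program into a non-convex one. We show that the resulting difficulty cannot be avoided. Fix any finite $p$ and let both nuisance errors have $L_p$ norm at most $r$. Under the bipartite planted clique conjecture, there are convex cross-entropy programs on which the doubly robust minimizer has excess risk $r^2$, up to logarithms, while no polynomial-time estimator improves on the order $r$ of inverse probability weighting. The restriction to finite $p$ is sharp: we give a polynomial-time algorithm that attains the product rate as soon as either error is measured uniformly. Under a noisy parity assumption, the product rate also fails when the sample size is any fixed power of the dimension. Finally, the familiar $n^{-1/4}$ nuisance rate is computationally necessary, although statistically unnecessary, even for a correctly specified sparse logistic classifier.
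\end{abstract}

\section{Introduction}

A \emph{counterfactual classifier} predicts the outcome that a subject would have under a specified intervention. Its training labels are seen only for subjects who received that intervention, so its risk has to be estimated with the help of a propensity score, an outcome regression, or both.

Kim, Kennedy and Zubizarreta \cite{KKZ} proposed to minimize a doubly robust estimate of the risk over a constraint set. The attraction is \emph{rate double robustness}: the two nuisance errors affect the result only through their product. Inverse probability weighting and the plug-in method each pay for one error in full.

There is a cost, however. Weighting and plug-in give every loss term a nonnegative weight, and so preserve convexity. Doubly robust weights can be negative. Kim et al.\ point out that their program may be non-convex, and they solve it by global optimization. This leaves open whether a different, tractable procedure could give the same guarantee.

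In this work we show that, under standard complexity assumptions, no such procedure exists in general. We also determine which product bounds survive. H\"older's inequality bounds the doubly robust remainder by the product of an $L_p$ error and an $L_{p'}$ error, for any conjugate pair $(p,p')$. All of these bounds are statistically attainable. Only the endpoints $(1,\infty)$ and $(\infty,1)$ are attainable in polynomial time.

\subsection{Related Work}

Our results connect semiparametric learning with average-case complexity.

Second-order nuisance bounds for risk minimizers were developed in general form by Foster and Syrgkanis \cite{FS}, and for runtime confounding by Coston et al.\ \cite{CKC}. In the structure-agnostic model \cite{BKW}, where only the accuracy of the nuisance estimates is assumed, product rates are minimax optimal for average effects \cite{JS} and for certain sparse vectors of mean potential outcomes \cite{KKO}. These optimality results place no limit on computation.

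Several methods address non-convexity. The EP-learner \cite{VCL} restores convexity by adjusting the outcome regression along a sieve; see also \cite{VM}. Chernozhukov et al.\ \cite{CNSS} estimate an $s$-sparse parameter in $\R^k$ at rate $\sqrt{s}\,(\sqrt{\log k/n}+r^2)$, where $r$ is the nuisance error. This is the oracle rate when $r\lesssim n^{-1/4}$, and for non-convex losses they measure $r$ in the supremum norm. Our lower bounds give computational reasons for both of these requirements.

Planted clique reductions in statistics go back to \cite{BR,MW}. Our Lemma~\ref{lem:skew} is a variant of the reduction of Brennan and Bresler \cite{BB} to imbalanced sparse Gaussian mixtures, and the idea of that reduction is theirs. Our use of noisy parities and low-degree approximation follows Daniely \cite{Dan}. Computational barriers are also known for regression with contaminated data \cite{BB,DGKPX}, and Section~\ref{sec:logistic} is related to that literature. The barriers of Section~\ref{sec:analysis} are of a different kind: they hold for programs whose label-contaminated versions remain convex and easy. We are not aware of an earlier computational lower bound against the product rate itself.

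\subsection{Contribution}

Our main result, Theorem~\ref{thm:hard}, shows that polynomial-time estimators can lose the whole gain of the product rate. It holds for a convex cross-entropy risk with linear constraints, without runtime confounding, and for nuisance errors in any finite $L_p$ norm. Theorem~\ref{thm:alg} gives an algorithm that matches this bound up to logarithms and attains the product rate when either error is uniformly small. It does not need to know the size of the errors. Theorem~\ref{thm:xor} shows that a gap persists with bounded losses and far more observations than parameters. Theorem~\ref{thm:logistic} treats the logistic model. The upper bounds are unconditional, and the lower bounds rest on the hypotheses (H1)--(H3) below.

\section{Problem and Setup}

We observe $n$ independent copies of $Z=(Y,A,X)\sim\Pb$, with $Y$ and $A$ binary. Let $Y^a$ be the outcome under intervention $a$. Let $V\in\R^k$ be a known function of $X$, such as a basis expansion of the covariates available at prediction time. The target program is
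\begin{equation}\label{eq:P}
\text{minimize}\quad \cL(\beta)=\E\,\ell_{Y^a}(\beta^\top V)\qquad\text{subject to}\quad\beta\in\cS. \tag{$\mathsf P$}
\end{equation}
The losses $\ell_0,\ell_1:\R\to[0,\infty)$ are convex, differentiable and $1$-Lipschitz. The set $\cS$ is given by a list of linear inequalities, contains $0$, and lies in $\{\|\beta\|_1\le R\}$. We write $\beta^*$ for a solution and $\cE(\beta)=\cL(\beta)-\cL(\beta^*)$ for the excess risk.

\medskip\noindent\textbf{Classification risk and score function.}
A score $\sigma$ gives the cross-entropy losses $\ell_1=-\log\sigma$ and $\ell_0=-\log(1-\sigma)$. Our lower bounds use the skewed logit scores \cite{Nag}, with shape $\tau$ and intercept $\log\tau$:
\begin{equation}\label{eq:score}
\sigma_\tau(t)=1-(1+\tau e^t)^{-\tau},\qquad 0<\tau\le1 .
\end{equation}
The case $\tau=1$ is the sigmoid. For every $\tau$ the losses meet the requirements above (Lemma~\ref{lem:link}), and \eqref{eq:P} is a convex instance of the program in \cite{KKZ}. In Sections~\ref{sec:alg} and \ref{sec:analysis} we assume
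\begin{itemize}[leftmargin=3em]
\item[(B1)] $\E\|V\|_\infty^2\le G^2$;
\item[(B2)] $\E\exp\{\ell_y(\beta^\top V)/\Lambda\}\le2$ for every $\beta\in\cS$ and $y\in\{0,1\}$.
\end{itemize}
If every $Y^a$ were observed, empirical risk minimization would have excess risk at most of order
\[
\zeta=RG\sqrt{\log(3k)/n},
\]
which we call the \emph{oracle rate}.

\medskip\noindent\textbf{Identification.}
Let $\pi(X)=\Pb(A=a\mid X)$ and $\mu(X)=\E(Y\mid X,A=a)$. We assume (C1) $Y=Y^a$ when $A=a$; (C2) $A$ and $Y^a$ are independent given $X$; and (C3) $\pi\ge\varepsilon>0$. With $\mu^{(1)}=\mu$ and $\mu^{(0)}=1-\mu$, these give $\cL(\beta)=\sum_y\E\{\mu^{(y)}(X)\ell_y(\beta^\top V)\}$. Estimates $\widehat\pi\in[\varepsilon,1]$ and $\widehat\mu\in[0,1]$ come from independent data and are treated as fixed. Their errors are $e_\pi=\widehat\pi-\pi$ and $e_\mu=\widehat\mu-\mu$.

\medskip\noindent\textbf{Computation.}
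An \emph{estimator} receives the program and the sample, can evaluate $\widehat\pi$ and $\widehat\mu$, and returns a point of $\cS$. It may be randomized and may refit the nuisance functions in any way. Polynomial time means polynomial in the size of this input. We allow exact real arithmetic and normal and uniform sampling, and we read our hardness hypotheses in the same model. See \cite{MW} for discretization.

\medskip\noindent\textbf{Notation.}
For a function of $X$, $\|\cdot\|_p$ is the $L_p(\Pb)$ norm. We put $t_\pm=\max(\pm t,0)$ and $\omega(x)=x\log(e+1/x)$, with $\omega(0)=0$. Constants in $\lesssim$ depend only on $\varepsilon$.

\section{Estimation Algorithm}\label{sec:alg}

For $\lambda=(\lambda_\pi,\lambda_\mu)\in[0,1]^2$, let $m_y=(\widehat\mu^{(y)}-\lambda_\mu)_+$ and define
\[
\varphi_y^\lambda(Z)=m_y(X)+(1-\lambda_\pi)\frac{\one(A=a)}{\widehat\pi(X)}\{\one(Y=y)-m_y(X)\},\qquad
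\widehat\cL_\lambda(\beta)=\Pn\sum_y\varphi^\lambda_y\,\ell_y(\beta^\top V).
\]
The choice $\lambda=(1,0)$ is the plug-in risk, and $\lambda=(0,1)$ is the inverse probability weighted risk. Both are convex. The choice $\lambda=(0,0)$ is the doubly robust risk $\widehat\cL$, and the estimator $\widehat\beta$ of \cite{KKZ} is its global minimizer over $\cS$. For the sigmoid, $\ell_1-\ell_0$ is linear and $\widehat\cL$ is convex. For other scores it need not be.

Write $w=\pi/\widehat\pi$. Then
\begin{equation}\label{eq:mean}
\E(\varphi_y^\lambda\mid X)=m_y+(1-\lambda_\pi)w(\mu^{(y)}-m_y)
=\mu^{(y)}+\{(1-\lambda_\pi)w-1\}(\mu^{(y)}-m_y).
\end{equation}
This is nonnegative if $(1-\lambda_\pi)w\le1$ or if $m_y\le\mu^{(y)}$. When one nuisance error is uniformly small, a small $\lambda$ ensures one of these inequalities. The \emph{expected} objective is then convex, and its bias is still of second order. Convexity in expectation is all that stochastic approximation needs \cite{NJLS}. Algorithm~\ref{alg} tries a grid of values of $\lambda$ and uses $\widehat\cL$ only to choose among the results. Shrinking doubly robust weights has been used before to reduce variance \cite{SDKD}; here it serves to restore convexity.

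\begin{algorithm}[h]
\caption{Doubly robust classification by shrinkage and selection}\label{alg}
Set $\Psi(\beta)=\|\beta\|_q^2/\{2(q-1)\}$ with $q=1+1/\log(3k)$, and $\nu=R\sqrt{\log(3k)}/(G\sqrt n)$\;
\For{$\lambda\in\{(j/n,0),(0,j/n):j=0,\dots,n\}$}{
$\beta_1\leftarrow0$\;
\For{$i=1,\dots,n$}{
$g_i\leftarrow\sum_y\varphi_y^\lambda(Z_i)\,\ell_y'(\beta_i^\top V_i)V_i$\;
$\beta_{i+1}\leftarrow\arg\min_{\beta\in\cS}\{\nu\sum_{l\le i}g_l^\top\beta+\Psi(\beta)\}$\;}
$\bar\beta_\lambda\leftarrow n^{-1}\sum_{i=1}^n\beta_i$\;}
\Return the candidate $\widetilde\beta\in\{\bar\beta_\lambda\}$ with the smallest value of $\widehat\cL$
\end{algorithm}

The algorithm solves $O(n^2)$ convex programs and so runs in polynomial time.

\section{Asymptotic Analysis}\label{sec:analysis}

We first record what is possible without a limit on computation. Bounds of this type are known \cite{FS}.

\begin{proposition}[Statistical Benchmark]\label{prop}
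The doubly robust minimizer satisfies
\[
\E\,\cE(\widehat\beta)\lesssim\zeta+\Lambda\,\omega(\|e_\pi e_\mu\|_1).
\]
The weighted and plug-in minimizers satisfy the same bound with $\|e_\pi e_\mu\|_1$ replaced by $\|e_\pi\|_1$ and $\|e_\mu\|_1$, respectively.
\end{proposition}

\begin{theorem}[Polynomial-Time Rates]\label{thm:alg}
Let $\varrho=\min\{\|e_\pi\|_\infty\|e_\mu\|_1,\ \|e_\pi\|_1\|e_\mu\|_\infty\}$. Algorithm~\ref{alg} satisfies
\[
\E\,\cE(\widetilde\beta)\lesssim\zeta+\min\Big\{\Lambda\,\omega(\varrho+n^{-1}),\ R\,\E\big(|e_\pi e_\mu|\,\|V\|_\infty\big)\Big\}.
\]
\end{theorem}

The first term in the minimum gives the two endpoint product rates. Since both errors are bounded by one, it is also never larger than the smaller of the two singly robust bounds, apart from the $n^{-1}$. The second term gives the oracle rate when $\|V\|_\infty\le G$ and $\|e_\pi\|_2\|e_\mu\|_2\lesssim n^{-1/2}$, as in condition (A3) of \cite{KKZ}. We now show that neither the uniform norm nor the exponent $1/2$ can be relaxed.

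Call a sequence of testing problems \emph{hard} if no randomized polynomial-time test has error probabilities summing to at most $1/3$ at all large sizes. We use three hypotheses.
\begin{itemize}[leftmargin=3em]
\item[(H1)] \emph{Planted clique.} It is hard to detect a clique of size $o(\sqrt n)$ planted at random in a uniformly random graph on $2n$ vertices.
\item[(H2)] \emph{Bipartite planted clique.} It is hard to detect a $\kappa\times s$ submatrix of ones planted at random in an $n\times k$ matrix of fair bits, where $k=n^2$, $\kappa=o(\sqrt n)$ and $s=o(\sqrt k)$.
\item[(H3)] \emph{Noisy sparse parity.} Let $J$ be any sufficiently large constant, and draw $\lfloor N^{J/4}\rfloor$ independent uniform $J$-tuples of distinct elements of $[N]$. It is hard to distinguish uniform labels in $\{\pm1\}$ from the labels $x^*_{i_1}\cdots x^*_{i_J}$, each flipped independently with probability $1/10$, where $x^*\in\{\pm1\}^N$ is uniform.
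\end{itemize}
For (H1) and (H2), see \cite[Section 2]{BB}. For assumptions of the form (H3), see \cite{Ale,Dan,KMOW}; known polynomial-time methods need about $N^{J/2}$ tuples.

Fix $b\in(0,1)$, and put $s=\lfloor n^b\rfloor$ and $k=n^2$. Consider the cross-entropy program with score $\sigma_\tau$, $\tau=n^{-2}$, under box and budget constraints:
\begin{equation}\label{eq:S}
\cS=\Big\{\beta\in[0,s^{-1/2}]^k:\ \textstyle\sum_j\beta_j\le\sqrt s\Big\}.
\end{equation}
Take $\widehat\pi\equiv\widehat\mu\equiv1/2$. Let $\mathcal P_n(p,r)$ be the set of laws with $V=X$ and $\|e_\pi\|_p,\|e_\mu\|_p\le r$ that satisfy our assumptions with $\varepsilon=1/4$, $G=\log n$ and $\Lambda=10\log n$. For $p\ge2$, Proposition~\ref{prop} gives
\begin{equation}\label{eq:bench}
\sup_{\mathcal P_n(p,r)}\E\,\cE(\widehat\beta)\lesssim\big(\sqrt{s/n}+r^2\big)\log^2n .
\end{equation}

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
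Assume (H2), or assume (H1) and $b<1/2$. Fix $p\in[2,\infty)$, $\alpha\in(0,\frac1{2p})$ and $\gamma>0$. Let $r=n^{-\alpha}$ and
\[
h_n=\min\big\{r,\ r^{p/2}\sqrt s\;n^{-1/4-\gamma}\big\},
\]
and suppose $h_n/(r^2\log^2n)\to\infty$. There is $c_p>0$ such that every polynomial-time estimator $\check\beta$ satisfies
\[
\sup_{\mathcal P_n(p,r)}\E\,\cE(\check\beta)\ge c_p\,h_n\qquad\text{for infinitely many }n.
\]
\end{theorem}

Two choices of the parameters are of particular interest. Lower bounds are again understood along a subsequence.

\begin{corollary}[Loss of the Product Rate]\label{cor:collapse}
Assume (H2). Let $2\le p<\infty$, $0<\alpha<1/(2p+4)$ and $b=1-4\alpha$. Over $\mathcal P_n(p,r)$, the doubly robust minimizer has excess risk $O(r^2\log^2n)$, whereas every polynomial-time estimator has worst-case excess risk at least $c_pr$. Algorithm~\ref{alg} attains $O(r\log^2n)$ over this class, and $O(r^2\log^2n)$ over $\mathcal P_n(\infty,r)$.
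\end{corollary}

Since $L_p$ norms increase with $p$, this rules out a polynomial-time product bound for every pair of finite exponents. Allowing one of the two errors to be larger only enlarges the class. Thus the best polynomial-time rate here is the \emph{minimum} of the two errors, while the statistical rate is their \emph{product}.

\begin{corollary}[The $n^{-1/4}$ Threshold]\label{cor:quarter}
Assume (H1). Let $p=2$, $b<1/2$ and $(1-b)/4\le\alpha<1/4$. The doubly robust minimizer attains the oracle rate $\sqrt{s/n}$ up to logarithms. For every $\gamma>0$, every polynomial-time estimator has worst-case excess risk at least of order $n^{1/4-\alpha-\gamma}\sqrt{s/n}$.
\end{corollary}

The construction behind Theorem~\ref{thm:hard} is as follows. Along a hidden direction, the counterfactual risk has slope of order $h_n$. On a rare set of subjects lying far out in that direction, both nuisance estimates are wrong and the mean doubly robust weight is negative. The loss of these subjects is moderate, so they barely change the \emph{values} of the doubly robust risk. Their gradients are large, however, and cancel the slope near the origin. A global search sees past this cancellation, and we show that any method that does so finds a planted clique.

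The negative weights are essential. Suppose instead that we saw all the labels $Y^a$, but that they were flipped with a covariate-dependent probability of mean $r^2$. Convex risk minimization would then attain \eqref{eq:bench}, by Lemma~\ref{lem:basic}.

Theorem~\ref{thm:hard} has more parameters than observations. Our next result shows that this is not the source of the difficulty.

\begin{theorem}[Polynomial Sample Sizes]\label{thm:xor}
Assume (H3). For every integer $K\ge3$ there is $c>0$ such that the following holds for arbitrarily small constants $r$. There are cross-entropy programs \eqref{eq:P} of dimension $k\to\infty$, with polynomially many constraints, $\|V\|_\infty\le2$, and losses bounded by $O(\log(1/r))$ on $\cS$, together with classes of laws satisfying $\|e_\pi\|_2,\|e_\mu\|_2\le r$, such that with $n=k^K$ observations
\[
\limsup_{k\to\infty}\ \sup_\Pb\E\,\cE(\widehat\beta)\lesssim r^2\log^2(1/r),
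\qquad
\limsup_{k\to\infty}\ \sup_\Pb\E\,\cE(\check\beta)\ge r^{2-c}
\]
for every polynomial-time estimator $\check\beta$.
\end{theorem}

\section{Case Study: Sparse Logistic Classification}\label{sec:logistic}

For the sigmoid, $\widehat\beta$ is computable, and it attains the product rate under (B2). But for this score, (B2) with moderate $\Lambda$ forces every feasible index $\beta^\top V$ to have light tails. We now show that the gap returns when the indices only have bounded variance, even if the model is correct.

Let $s$ and $k$ be as above, and allow runtime confounding. Let $\mathcal M_n(r)$ consist of the triples $(\Pb,\widehat\pi,\widehat\mu)$ satisfying (C1)--(C3) with $\varepsilon=1/4$, (B1) with $G=\log n$, and the following conditions:
\begin{itemize}[leftmargin=2em]
\item $\Pb(Y^a=1\mid V)=\expit(\beta^{*\top}V)$, where $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le1$;
\item $\E|u^\top V|\ge1/2$ and $\E(u^\top V)^2\le2$ for every unit vector $u$;
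\item $\|e_\pi\|_2\le r$ and $\|e_\mu\|_2\le r$.
\end{itemize}
In this section an estimator may return any vector in $\R^k$.

\begin{theorem}[Logistic Model]\label{thm:logistic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is an estimator $\beta^\dagger$ with $\sup_{\mathcal M_n(r)}\E\|\beta^\dagger-\beta^*\|_2\lesssim\sqrt{s\log k/n}+r^2$.
\item Assume (H1). Let $b<1/2$, $\gamma>0$, and $r=n^{-\alpha}$ with $0<\alpha<1/4$. There is $c>0$ such that every polynomial-time estimator satisfies $\sup_{\mathcal M_n(r)}\E\|\check\beta-\beta^*\|_2\ge c\,r\sqrt s\,n^{-1/4-\gamma}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Nuisance errors of order $(s/n)^{1/4}$ therefore suffice for the rate $\sqrt{s\log k/n}$. In polynomial time, no rate $n^{-\alpha}$ with $\alpha<1/4$ suffices. As $b$ approaches $1/2$, the exponent of the lower bound approaches that of the singly robust rate $r$.

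\section{Discussion}

We have shown that rate double robustness can be statistically attainable and computationally out of reach, for programs that are convex when the labels are observed. The lower bounds cover every polynomial-time procedure, including those based on targeting, balancing weights or local search. A dimension-free product guarantee for such a procedure has to use something beyond convexity, moderate losses and $L_p$ accuracy. By Theorem~\ref{thm:alg}, uniform accuracy of a single nuisance estimate is enough.

Our results have limitations. The lower bounds are conditional and concern worst-case laws. Theorems~\ref{thm:hard} and \ref{thm:xor} use a strongly skewed score and a misspecified model, and they require a feasible output. Theorem~\ref{thm:logistic} has none of these features, but covers only $p=2$. Finally, the exponent $c$ in Theorem~\ref{thm:xor} decreases with $K$. We do not know whether the full gap between $r^2$ and $r$ persists at every polynomial sample size.

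\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Additional Technical Results}

\textbf{Extra notation.} We write $\osc f=\sup_\cS f-\inf_\cS f$ and $Ff=\int f\,dF$. The standard normal density is $\phi$.

\begin{lemma}\label{lem:link}
The cross-entropy losses of \eqref{eq:score} are convex and $1$-Lipschitz. With $D=2\log(1/\tau)$,
\[
0\le\ell_1(t)-(D-t)\le2\tau e^t,\qquad \ell_1(t)\le D+2+t_-,\qquad \ell_0(t)\le\tau(1+t_+).
\]
\end{lemma}
\begin{proof}
Put $x=\tau e^t$ and $z=\tau\log(1+x)$, so that $\ell_0=z$ and $\sigma_\tau=1-e^{-z}$. The claims about $\ell_0$ are immediate. The distribution function $\sigma_\tau$ has density $\tau x(1+x)^{-\tau-1}$, which is log-concave in $t$. Hence $\sigma_\tau$ is log-concave and $\ell_1$ is convex. From $x/(1+x)\le\log(1+x)\le x$ we obtain $|\ell_1'|=z'/(e^z-1)\le z'/z\le1$ and
\[
\tau xe^{-2x}\le ze^{-z}\le\sigma_\tau\le z\le\tau x .
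\]
Taking logarithms gives the first bound. The second follows from the first for $t\le0$, and from monotonicity for $t>0$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\psi_0,\psi_1$ be functions of an observation, bounded in absolute value by $2/\varepsilon$. Put $\widehat\cL_\psi=\Pn\sum_y\psi_y\ell_y(\beta^\top V)$ and $\cL_\psi=\E\widehat\cL_\psi$.
\begin{enumerate}[label=(\roman*)]
\item $\E\osc(\widehat\cL_\psi-\cL_\psi)\lesssim\zeta$.
\item If $|\Delta(X)|\lesssim1$ and $\|\Delta\|_1\lesssim\delta$, then $\E\{|\Delta|\,\ell_y(\beta^\top V)\}\lesssim\Lambda\omega(\delta)$ on $\cS$. In particular, if $\|\E(\psi_y\mid X)-\mu^{(y)}\|_1\lesssim\delta$ for both $y$, then $\osc(\cL_\psi-\cL)\lesssim\Lambda\omega(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The maps $t\mapsto\sum_y\psi_y\{\ell_y(t)-\ell_y(0)\}$ vanish at zero and are $4/\varepsilon$-Lipschitz. By symmetrization and contraction, the expectation is $\lesssim R\,\E\|n^{-1}\sum_i\epsilon_iV_i\|_\infty$, where the $\epsilon_i$ are random signs. Given the $V_i$, the sub-Gaussian maximal inequality bounds the expected norm by $n^{-1}\{2\log(2k)\sum_i\|V_i\|_\infty^2\}^{1/2}$. Now apply (B1).

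(ii) Let $u=\log(e+1/\delta)$. Then $\ell_y\le\Lambda u+\Lambda e^{-u}e^{\ell_y/\Lambda}$ and $e^{-u}\le\delta$. Multiply by $|\Delta|$ and apply (B2).
\end{proof}

The next lemma turns two covariate laws into an observational study.

\begin{lemma}\label{lem:gadget}
Let $F_0,F_1$ have positive densities $f_0,f_1$, and let $\chi=(f_1-f_0)/(f_1+f_0)$. Define $\Pb[F_0,F_1]$ by
\[
(A,Y,\text{law of }X)=\begin{cases}(1-a,\ 0,\ F_0)&\text{with probability }1/2,\\ (a,\ 1,\ F_0)&\text{with probability }1/4,\\ (a,\ 0,\ F_1)&\text{with probability }1/4.\end{cases}
\]
This law is compatible with (C1)--(C3), with $\pi\ge1/3$. Both $|\pi-\frac12|$ and $|\mu-\frac12|$ are at most $|\chi|/2$. With the losses evaluated at $\beta^\top V$,
\begin{equation}\label{eq:gadget}
0\le\cL(\beta)-\big(\tfrac58F_0\ell_1-\tfrac18F_1\ell_1\big)\le\tfrac12\E(\chi^2\ell_1)+\E\ell_0 .
\end{equation}
\end{lemma}
\begin{proof}
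The density of $X$ is $f=(3f_0+f_1)/4$. Bayes' rule gives $\pi=(f_0+f_1)/(3f_0+f_1)$ and $\mu=f_0/(f_0+f_1)$, from which the pointwise bounds follow. To obtain (C1) and (C2), draw $Y^a$ with mean $\mu(X)$ independently of $A$ given $X$. Finally,
\[
\mu f=\tfrac58f_0-\tfrac18f_1+\tfrac18\chi^2(f_0+f_1)\qquad\text{and}\qquad f_0+f_1\le4f.\qedhere
\]
\end{proof}

We now describe the hidden direction. Let $s=\lfloor n^b\rfloor$, $k=n^2$ and $\kappa=\lfloor n^{1/2-\gamma}\rfloor$, where $0<\gamma<1/2$. Let $\eta$ and $h>0$ satisfy
\begin{equation}\label{eq:range}
n^{-1/2}\le\eta\le1,\qquad h^2\le\eta\,s\,n^{-1/2-2\gamma}.
\end{equation}
For $S\subset[k]$ with $|S|=s$, put $v=v_S=\one_S/\sqrt s$, and let $Q_S$ be the law of
\[
g+h(\xi/\eta-1)v,\qquad g\sim N(0,I_k),\quad \xi\sim\mathrm{Bin}(\kappa,\eta/\kappa)\ \text{ independent}.
\]
This law has mean zero. However, given the event $\xi=0$, which has probability at least $1-\eta$, it is $N(-hv,I_k)$. By \eqref{eq:range}, $h\le\eta\sqrt s$, so the maximum norm of a draw is at most $\|g\|_\infty+\xi+1$. In particular, (B1) holds with $G=\log n$ for large $n$.

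\begin{lemma}\label{lem:skew}
Assume (H2), or assume (H1) and $b\le1/2-\gamma$. No polynomial-time algorithm has the following property for all large $n$ and all $S$: given $n$ independent draws from $Q_S$, it returns a vector $\beta$ with $\|\beta\|_2\le1$ such that $\beta^\top v_S\ge1/2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Suppose there is such an algorithm. We build a test for an $n\times k$ matrix of fair bits that may contain a block of ones $I\times S$, with $|I|=\kappa$ and $|S|=s$.

\emph{Step 1: Gaussian entries.} Put $\theta=1/\log n$. Let $\phi_1$ be the $N(\theta,1)$ density conditioned on $x\le1/(2\theta)$. For large $n$, $\phi_1\le e^{1/2}(1+o(1))\phi\le2\phi$. Replace each $1$ by a draw from $\phi_1$ and each $0$ by a draw from $2\phi-\phi_1$, using rejection sampling, and call the result $H$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\theta,1)$ up to total variation $\exp\{-\Omega(\log^2n)\}$. At a cost of $o(1)$ under the alternative, we may therefore assume that $H$ is $\theta\one_I\one_S^\top$ plus standard Gaussian noise. With an independent standard Gaussian matrix $E$, put $H^\pm=(H\pm E)/\sqrt2$. Given $I$ and $S$, these matrices are independent, have standard Gaussian noise, and have mean $\theta\one_I\one_S^\top/\sqrt2$. Under the null their mean is zero.

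\emph{Step 2: mixing rows.} Let $W$ be an $n\times n$ matrix with independent $\mathrm{Bernoulli}(\rho)-\rho$ entries, where $\rho=\eta/\kappa$. The matrix Bernstein inequality gives
\[
\Pb(\|W\|_{\rm op}\ge t)\le2n\exp\{-t^2/(2n\rho+2t/3)\}.
\]
Since $n\rho\ge1$, we have $\|W\|_{\rm op}\le\sqrt{n\rho}\,\log n$ with probability $1-o(1)$. Put $M=\sqrt2\,hW/(\eta\theta\sqrt s)$. On that event, \eqref{eq:range} gives
\[
\|M\|_{\rm op}^2\le\frac{2h^2n\log^4n}{\eta s\kappa}=O(n^{-\gamma}\log^4n).
\]
If $\|M\|_{\rm op}>1$, accept the null. Otherwise form $MH^++CE'$, where $CC^\top=I_n-MM^\top$ and $E'$ is a fresh standard Gaussian matrix. Given $W$, this matrix has independent standard Gaussian noise. Under the alternative, its $i$th row has mean $(h/\eta)(W\one_I)_i\,v_S$. The variables $(W\one_I)_i$ are independent copies of $\xi-\eta$. Hence the rows are within total variation $o(1)$ of a sample from $Q_S$.

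\emph{Step 3: the test.} Run the algorithm on these rows, replacing its output by zero if its norm exceeds one. Reject if $\max_i(H^-\beta)_i>\log n$. Under the null, $\beta$ is independent of $H^-$, so the rejection probability is at most $n\exp(-\frac12\log^2n)$. Under the alternative, with probability at least $3/4-o(1)$, each coordinate $i\in I$ has conditional mean at least $\theta\sqrt{s/8}\gg\log n$ and conditional variance at most one. The test then rejects with probability $1-o(1)$. This contradicts (H2).

\emph{Step 4: ordinary cliques.} Suppose $b\le1/2-\gamma$, so that $s\le\kappa$. Take a graph on $2n$ vertices that may contain a planted clique of size $2\kappa$. Choose $n$ vertices at random as rows. Keep each other vertex as a column with probability $s/\kappa$, and add columns of fresh fair bits until there are $k$. Under the null, all entries are independent fair bits. Under the alternative, call the trial \emph{exact} if it has $\kappa$ clique rows and $s$ clique columns. These values are modes of the relevant hypergeometric and binomial laws, so a trial is exact with probability at least $\{(2\kappa+1)(\kappa+1)\}^{-1}$. Make $n^2$ independent trials and reject if the test rejects in any of them. The null rejection probability is still $o(1)$. Under the alternative, some trial is exact with probability $1-o(1)$. Exactness does not depend on the edges outside the clique, so Steps 1--3 apply to the first exact trial. This contradicts (H1).
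\end{proof}

\section{Proofs}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{thm:alg}}

Write $\cL_\lambda=\E\widehat\cL_\lambda$ and $\Delta_y^\lambda=\E(\varphi_y^\lambda\mid X)-\mu^{(y)}$. A minimizer of $\widehat\cL_\lambda$ has excess risk at most $\osc(\widehat\cL_\lambda-\cL)$. By \eqref{eq:mean}, $|\Delta^\lambda_y|$ is at most $|e_\pi e_\mu|/\varepsilon$, $|e_\pi|/\varepsilon$ and $|e_\mu|$ for $\lambda=(0,0)$, $(0,1)$ and $(1,0)$, respectively. Lemma~\ref{lem:basic} now gives the proposition.

For the theorem, we use the regret bound for following the regularized leader \cite[Theorem 2.11]{SS}. Since $\Psi$ is $1$-strongly convex for $\|\cdot\|_q$, for any sequence $g_i$ it gives
\[
\sum_ig_i^\top(\beta_i-\beta^*)\le\Psi(\beta^*)/\nu+\nu\sum_i\|g_i\|_{q'}^2,\qquad q'=1+\log(3k).
\]
Here $\Psi(\beta^*)\le R^2\log(3k)$ and $\|g_i\|_{q'}\le e\|g_i\|_\infty\lesssim\|V_i\|_\infty$. The mean of $g_i$ given the earlier observations is $\nabla\cL_\lambda(\beta_i)$. Hence, for every $\lambda$,
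\begin{equation}\label{eq:regret}
\frac1n\sum_i\E\,\nabla\cL_\lambda(\beta_i)^\top(\beta_i-\beta^*)\lesssim\zeta .
\end{equation}
If $\cL_\lambda$ is convex, this implies $\E\,\cE(\bar\beta_\lambda)\lesssim\zeta+\osc(\cL_\lambda-\cL)$. We exhibit two grid points where it is convex.

First, let $\lambda_\mu=0$ and let $\lambda_\pi$ be the smallest grid value that is at least $\min(1,\|e_\pi\|_\infty/\varepsilon)$. Since $w\le1+\|e_\pi\|_\infty/\varepsilon$, we have $(1-\lambda_\pi)w\le1$. Thus \eqref{eq:mean} is a convex combination of $m_y$ and $\mu^{(y)}$, and $\cL_\lambda$ is convex. Moreover $|\Delta_y^\lambda|\le(\lambda_\pi+|w-1|)|e_\mu|$, so $\|\Delta_y^\lambda\|_1\lesssim\|e_\pi\|_\infty\|e_\mu\|_1+n^{-1}$.

Second, let $\lambda_\pi=0$ and let $\lambda_\mu$ be the smallest grid value that is at least $\|e_\mu\|_\infty$. Then $0\le\mu^{(y)}-m_y\le2\lambda_\mu$. Again \eqref{eq:mean} is nonnegative and $\cL_\lambda$ is convex, and now $\|\Delta_y^\lambda\|_1\lesssim\|e_\pi\|_1\|e_\mu\|_\infty+n^{-1}$.

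By Lemma~\ref{lem:basic}, one of these two candidates has expected excess risk $\lesssim\zeta+\Lambda\omega(\varrho+n^{-1})$. The selection step satisfies
\begin{equation}\label{eq:select}
\cE(\widetilde\beta)\le\min_\lambda\cE(\bar\beta_\lambda)+\osc(\widehat\cL-\cL_{(0,0)})+\osc(\cL_{(0,0)}-\cL).
\end{equation}
Since $\|e_\pi e_\mu\|_1\le\varrho$, the first bound of the theorem follows from Lemma~\ref{lem:basic}.

For the second bound, let $\delta=\E(|e_\pi e_\mu|\|V\|_\infty)$. Then $\|\nabla\cL_{(0,0)}-\nabla\cL\|_\infty\lesssim\delta$ everywhere, and $\cS$ has $\ell_1$ diameter at most $2R$. So the last term of \eqref{eq:select} is $\lesssim R\delta$. At the same cost we may replace $\nabla\cL_{(0,0)}$ by $\nabla\cL$ in \eqref{eq:regret}. As $\cL$ is convex, $\E\,\cE(\bar\beta_{(0,0)})\lesssim\zeta+R\delta$, and \eqref{eq:select} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:hard} and its corollaries}

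Decreasing $\gamma$ strengthens the claim. We may thus assume $\gamma<1/2$, and also $\gamma\le1/2-b$ if we use (H1). For a small constant $c_0\in(0,1)$ depending on $p$, put
\[
\eta=(c_0r)^p,\qquad h=c_0^{p/2}h_n .
\]
Then $h\le c_0r$ and $\eta\le r^2$. Since $\alpha p<1/2$, condition \eqref{eq:range} holds for large $n$. Let $\Pb_S=\Pb[F_0,F_1]$ with $F_0=N(0,I_k)$, $F_1=Q_S$ and $V=X$.

\emph{Nuisance errors.} Since $f\le f_0+f_1$,
\[
\|\chi\|_p^p\le d(F_1):=\int\frac{|f_1-f_0|^p}{(f_0+f_1)^{p-1}} .
\]
The functional $d$ is at most $2$, and it is convex because $(x,y)\mapsto|x|^p/y^{p-1}$ is convex for $y>0$. Conditioning on whether $\xi=0$ gives $d(Q_S)\le d(N(-hv,I_k))+2\eta$. For $F_1=N(-hv,I_k)$ we have $|\chi|=|\tanh(hv^\top x/2+h^2/4)|\le h(|v^\top x|+1)$, so $d(N(-hv,I_k))\le C_ph^p$. Therefore $\|\chi\|_p\le r$ under $\Pb_S$ when $c_0$ is small. By Lemma~\ref{lem:gadget}, both nuisance errors are at most $r$ in $L_p$.

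\emph{Regularity.} We checked (B1) before Lemma~\ref{lem:skew}. Every $\beta$ in \eqref{eq:S} has $\|\beta\|_2\le1$ and $0\le\beta^\top v\le1$. Since $h\le1$ and $h\kappa/\eta\le n$, under either $F_0$ or $F_1$ we have
\[
\beta^\top g-1\le\beta^\top V\le\beta^\top g+n .
\]
By Lemma~\ref{lem:link}, both losses are then at most $D+3+|\beta^\top g|$, where $D=4\log n$. So (B2) holds with $\Lambda=10\log n$, and $\Pb_S\in\mathcal P_n(p,r)$ for large $n$.

\emph{The risk.} The following estimates are uniform over $\cS$. The first bound of Lemma~\ref{lem:link} gives $F_0\ell_1=D+O(\tau)$. Using it on $\{\xi=0\}$, and the envelope just obtained on $\{\xi\ge1\}$, gives
\[
F_1\ell_1=D+h\,\beta^\top v+O(\tau+\eta\log n).
\]
Also $\E\ell_0=O(\tau)$, and $\E(\chi^2\ell_1)=O(r^2\log^2n)$ by Lemma~\ref{lem:basic}(ii). Hence \eqref{eq:gadget} yields
\[
\cL(\beta)=\frac D2-\frac h8\,\beta^\top v+O(r^2\log^2n).
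\]
The remainder is $o(h)$, and $v$ is feasible. Thus, for large $n$, $\beta^\top v<1/2$ implies $\cE(\beta)\ge h/17$.

\emph{Reduction.} From $n$ draws from $Q_S$ we can generate $n$ draws from $\Pb_S$ without knowing $S$. Suppose a polynomial-time estimator had $\E\,\cE(\check\beta)\le h/68$ under every $\Pb_S$ for all large $n$. By Markov's inequality, it would satisfy $\check\beta^\top v_S\ge1/2$ with probability at least $3/4$. This contradicts Lemma~\ref{lem:skew}, and proves the theorem with $c_p=c_0^{p/2}/68$.

In Corollary~\ref{cor:collapse}, $\sqrt{s/n}\asymp r^2$ and $r^{p/2}\sqrt s\,n^{-1/4}\asymp r\,n^{1/4-\alpha(p+2)/2}$. The last exponent is positive, so $h_n=r$ for small $\gamma$ and large $n$. In Corollary~\ref{cor:quarter}, $r^2\lesssim\sqrt{s/n}$ and $h_n=n^{1/4-\alpha-\gamma}\sqrt{s/n}$, and we may take $\gamma<1/4-\alpha$. The upper bounds follow from \eqref{eq:bench} and Theorem~\ref{thm:alg}. \qed

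\subsection{Proof of Theorem \ref{thm:xor}}

We use the following approximation result \cite{BCWZ}. There is an absolute constant $C$ such that, for $2^{-m}\le\delta\le1/3$, some real polynomial of degree at most $C\sqrt{m\log(1/\delta)}$ is within $\delta$ of the indicator of the all-ones point $\one$ everywhere on $\{\pm1\}^m$.

Let $m$ be a large even constant. Put $B=2^{cm}$, where $c=c(K)\in(0,1/2)$ is small. Applying the result with $\delta=1/(2B)$ and rescaling gives a multilinear polynomial $P$ of degree $d\le m/(9K)$ with $P(\one)=B$ and $|P|\le1$ elsewhere. Under the uniform law $\E|P|\le2$. Hence $P_0=P-\E P$ has mean zero and coefficients bounded by $2$, and
\[
|P_0(z)|\le3\quad(z\ne\one),\qquad B-2\le P_0(\one)\le B+2 .
\]

\emph{The program.} Let $X$ consist of $m$ distinct indices $i_1,\dots,i_m\in[N]$ and $m$ signs $o_1,\dots,o_m$, and let $U$ be the uniform law of $X$. For $x\in\{\pm1\}^N$ put $z(X,x)=(o_lx_{i_l})_{l\le m}$, which is uniform on the cube under $U$. Define $V=V(X)$ by the expansion
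\[
P_0(z(X,x))=\sum_{I\subset[N],\ 1\le|I|\le d}V_I\prod_{i\in I}x_i .
\]
Then $N\le k\le N^d$, $\|V\|_\infty\le2$ and $\E_UV=0$. Use the score $\sigma_\tau$ with $\tau=4^{-m}$, so that $D=O(m)$, and let
\[
\cS=\{\beta\in[-1,1]^k:\ -3\le\beta^\top V(X)\le B+2\ \text{ for every }X\}.
\]
There are $O((2N)^m)$ constraints. For every $x$, the vector $\beta_x=(\prod_{i\in I}x_i)_I$ is feasible. By Lemma~\ref{lem:link}, both losses are at most $D+5$ on $\cS$, and $\ell_0=O(2^{-m})$.

\emph{The laws.} Take $\widehat\pi\equiv\widehat\mu\equiv1/2$ and $r^2=m2^{-m}$. Define
\[
\chi(z)=\frac45\binom{m}{m/2}^{-1}\sum_{T\subset[m],\ |T|=m/2}\ \prod_{l\in T}z_l .
\]
Let $\Pb_x=\Pb[F_0,F_1]$, where $F_0$ and $F_1$ have densities $1-\chi(z(X,x))$ and $1+\chi(z(X,x))$ with respect to $U$. This $\chi$ agrees with that of Lemma~\ref{lem:gadget}. By Parseval's identity, $\E_U\chi^2\le\binom m{m/2}^{-1}\le r^2$. The density of $X$ is at most $3/2$, so both nuisance errors are at most $r$ in $L_2$. Since $R=k$ and $n\ge k^3$, we have $\zeta\to0$. Proposition~\ref{prop} gives the claimed upper bound.

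\emph{The risk.} Under the null law $\Pb[U,U]$, the bound $\ell_1(t)\ge D-t$ and $\E_UV=0$ give $\cL\ge D/2$ on $\cS$. Under $\Pb_x$, \eqref{eq:gadget} gives
\[
\cL(\beta_x)=\E_U\big\{(\tfrac12-\tfrac34\chi)\,\ell_1(P_0)\big\}+O(m^22^{-m}).
\]
Write $\ell_1(t)=D-t+\mathrm{rem}(t)$. The affine part contributes exactly $D/2$, because $P_0$ has mean zero and $\chi$ is orthogonal to all polynomials of degree less than $m/2$. For $z\ne\one$, $\mathrm{rem}(P_0(z))=O(\tau)$. At $z=\one$ the weight $\frac12-\frac34\chi$ equals $-1/10$, and $\mathrm{rem}(P_0(\one))\ge B-2-D$ because $\ell_1\ge0$. With $\Gamma=2^{-m}B$ we conclude that
\begin{equation}\label{eq:gain}
\cL(\beta_x)\le D/2-\Gamma/10+O(m^22^{-m}).
\end{equation}

\emph{Reduction.} Take a tuple and label $o$ from the problem in (H3), with $J=m/2$. Place its indices in a uniformly random set $T$ of $m/2$ positions, and fill the other positions with fresh distinct indices. Choose the signs uniformly subject to $\prod_{l\in T}o_l=o$ to simulate $F_1$, or subject to $\prod_{l\in T}o_l=-o$ to simulate $F_0$. With planted labels, the density given $T$ is $1\pm\frac45\prod_{l\in T}z_l(X,x^*)$, whose average over $T$ is $1\pm\chi$. With uniform labels, both laws are $U$. Since $2n\le2N^{dK}\le N^{J/4}$ for large $N$, we can generate $2n$ independent observations from $\Pb_{x^*}$ or from $\Pb[U,U]$, respectively.

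Run $\check\beta$ on the first half, and evaluate $\widehat\cL(\check\beta)$ on the second. Its summands are bounded by a constant, so it is within $o_\Pb(1)$ of $\cL_{(0,0)}(\check\beta)$ as $N\to\infty$. By \eqref{eq:mean}, $\cL_{(0,0)}$ equals $\cL$ under the null and is within $O(m^22^{-m})$ of $\cL$ under $\Pb_x$. Reject if $\widehat\cL(\check\beta)<D/2-\Gamma/50$. The null rejection probability tends to zero.

Suppose that $\E\,\cE(\check\beta)\le\Gamma/100$ under every $\Pb_x$ for all large $N$. Then $\cE(\check\beta)\le\Gamma/25$ with probability at least $3/4$. On that event, \eqref{eq:gain} gives $\cL_{(0,0)}(\check\beta)\le D/2-\Gamma/20$, provided $m$ is large. The test would thus have power at least $3/4-o(1)$, contradicting (H3). Finally, $\Gamma/100\ge(m2^{-m})^{1-c/2}=r^{2-c}$ for large $m$. \qed

\subsection{Proof of Theorem \ref{thm:logistic}}

Write $q_\beta=\expit(\beta^\top V)$.

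\emph{Part (i).} Among $s$-sparse vectors in the unit ball, let $\beta^\dagger$ minimize the minimum-distance criterion
\[
\sup_{\|u\|_0\le2s}\big|\Pn\{(\varphi_1^{(0,0)}-q_\beta)\sgn(u^\top V)\}\big| .
\]
Let $\Xi$ be the largest deviation of these averages from their means, over $\beta$ and $u$. Affine halfspaces with $2s$-sparse normals have VC dimension $O(s\log k)$, as do their pairwise intersections. Also $q_\beta=\int_0^1\one(q_\beta>t)\,dt$ is a mixture of indicators of such halfspaces. The VC inequality therefore gives $\E\,\Xi\lesssim\sqrt{s\log k/n}$. By \eqref{eq:mean}, each mean is within $r^2/\varepsilon$ of $\E\{(q_{\beta^*}-q_\beta)\sgn(u^\top V)\}$. Comparing the criterion at $\beta^\dagger$ and $\beta^*$, and taking $u=\beta^*-\beta^\dagger$, gives
\[
\|q_{\beta^\dagger}-q_{\beta^*}\|_1\le2\,\Xi+2r^2/\varepsilon .
\]
For any $\beta$ in the unit ball, the event that $|\beta^\top V|$ or $|\beta^{*\top}V|$ exceeds $12$ has probability at most $1/36$. By the design conditions and the Cauchy--Schwarz inequality,
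\[
\|q_\beta-q_{\beta^*}\|_1\ge\expit'(12)\,\big(\tfrac12-\tfrac{\sqrt2}6\big)\,\|\beta-\beta^*\|_2 .
\]
The last two displays prove (i).

\emph{Part (ii).} We may assume $\gamma\le1/2-b$. Put $\eta=c_0r^2$ with $c_0$ small, and $h^2=\eta sn^{-1/2-2\gamma}$. Then \eqref{eq:range} holds for large $n$, and $h^2/\eta\le n^{-2\gamma}$. Let $\iota=1/16$.

From a draw from $Q_S$, make an observation as follows. Negate the draw with probability $1/2$, and call the result $V$. Let $A$ be a fair coin, and set $Y=0$ if $A\ne a$. If $A=a$, draw $Y$ with mean $(1+\iota)/2$ when the draw was negated and $(1-\iota)/2$ otherwise. Let $f_+$ and $f_-$ be the densities of $Q_S$ and its reflection. Then $V$ has density $\bar f=(f_++f_-)/2$, and
\[
\tilde q:=\Pb(Y=1\mid V,A=a)=\frac12+\frac\iota2\,\frac{f_--f_+}{f_-+f_+}.
\]
The design conditions hold, since $\E(u^\top V)^2\le1+h^2/\eta\le2$ and $\E|u^\top V|\ge\sqrt{2/\pi}$ for unit $u$.

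Put $T=v^\top V$, $\beta^*=2\iota hv$ and $q=q_{\beta^*}=\frac12+\frac12\tanh(\iota hT)$. We have
\[
\|\tilde q-q\|_1=\int\big|\tfrac\iota4(f_--f_+)-(q-\tfrac12)\bar f\big| .
\]
Replacing $f_\pm$ by the densities of $N(\mp hv,I_k)$ changes this by $O(\eta)$. After the replacement it is the mean of $\frac12|\iota\tanh(hT)-\tanh(\iota hT)|$ under a mixture of two Gaussians, which is $O(h^3)$. Thus $\|\tilde q-q\|_1=O(\eta)$. Moreover, $|hT|\le h|v^\top g|+n^{-2\gamma}\xi+h^2$, with $h\le n^{-\alpha}$ and $\Pb(\xi\ge j)\le1/j!$. Hence $\Pb(|hT|>1)=o(1/n)$. Let $\delta(V)=(\tilde q-q)\one(|hT|\le1)$. On $\{|hT|\le1\}$ we have $|q-\frac12|\le\iota/2$, so $|\delta|\le\iota$ everywhere.

We attribute the discrepancy $\delta$ to a runtime confounder, using random signs as in \cite{RTLV,BKW}. Let $X=(V,U_1,U_2)$, where $(U_1,U_2)$ is uniform on $[n^3]\times\{\pm1\}$ and independent of $V$. For $\upsilon\in\{\pm1\}^{n^3}$, put $\varsigma=U_2\upsilon_{U_1}$ and
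\[
\pi=\tfrac12\big(1+\varsigma\sgn(\delta)\sqrt{|\delta|}\big),\qquad \mu=q+\varsigma\sqrt{|\delta|},
\]
with $Y=0$ when $A\ne a$. Then $\pi\in[3/8,5/8]$, $\mu\in[0,1]$ and $\E(\mu\mid V)=q$, so the logistic model is exactly correct. With $\widehat\pi\equiv\widehat\mu\equiv1/2$, both $L_2$ errors are $O(\sqrt\eta+h)$, which is at most $r$ for small $c_0$. Every such law therefore belongs to $\mathcal M_n(r)$.

Now draw $\upsilon$ uniformly. With probability $1-o(1)$, the $n$ values of $U_1$ are distinct and every observation has $|hT|\le1$. Given such covariates, the signs $\varsigma$ are independent and uniform. Averaging over them gives probability $1/2$ to $\{A=a\}$ and probability $(q+\delta)/2=\tilde q/2$ to $\{A=a,Y=1\}$. The sample is thus within total variation $o(1)$ of the simulated observations with independent $(U_1,U_2)$ attached.

Suppose a polynomial-time estimator had worst-case expected error at most $\|\beta^*\|_2/10=\iota h/5$ for all large $n$. On the simulated data it would satisfy $\|\check\beta-\beta^*\|_2\le\|\beta^*\|_2/2$ with probability at least $4/5-o(1)$. On that event, $v^\top\check\beta/\|\check\beta\|_2\ge1/2$. This contradicts Lemma~\ref{lem:skew}. Since $h=\sqrt{c_0}\,r\sqrt s\,n^{-1/4-\gamma}$, part (ii) follows. \qed

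\end{document}
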